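# On the Worst Crashes of a Random Neural Network: A Five-Sixths Law

Claude

*Autonomous unpublished manuscript*

*Abstract*—The error that crashed neurons cause in a neural network can be bounded from the weights alone, but the resulting bounds are exponential in the depth. We determine how much of this growth is real in wide random ReLU networks.

When a fraction $p\to0$ of the neurons may crash, the worst crash amplifies the signal of an $L$-layer network by $e^{(1+o(1))\lambda L}$, where
$$\lambda=\sqrt{6/5}\,(24\pi/5)^{1/3}\,\big(p\log(1/p)\big)^{5/6}.$$
Our upper and lower bounds match, including the constant, and they hold down to one crash per layer. A single set of neurons, chosen without looking at the data, achieves this rate on almost all inputs. Random crashes cause no such amplification, and any test plan fixed in advance must cover a $1-o(1)$ power of all crash configurations to observe the true rate.

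## I. INTRODUCTION

On neuromorphic hardware each neuron is a physical device, and it can stop working while the others carry on. A designer then needs to know how far the output can move. There are far too many sets of neurons to try them all.

El Mhamdi, Guerraoui and Rouault [1], building on [2], proposed to replace testing by an estimator $Erf$, which is exponential in the depth. They compared it with measurements on small random networks and observed that the effect of depth reverses when the slope $K$ of the activation crosses a threshold. They also concluded that average and worst crashes depend on the network parameters in similar ways.

Consider, for example, a ReLU network of width $N$ whose weights have the standard distribution $\mathcal N(0,2/N)$ of He et al. [3]. Without crashes, each layer multiplies the signal by about $K$. The estimator $Erf$, computed with mean absolute weights, multiplies the error by about $2K\sqrt{N/\pi}$ per layer. The spectral bound discussed in [4] lowers this factor to about $2\sqrt2K$. What is the true factor?

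Let a fraction $p$ of the neurons crash, and put $q=p\log(1/p)$. Allen-Zhu, Li and Song [5] proved that random networks are stable under adversarial perturbations that are polynomially small in the depth. Their results do not apply to a fixed $p$ and a growing depth. Hanin and Nica [6] showed that the logarithm of the crash-free gain is nearly Gaussian, with variance of order $L/N$. A union bound on the corresponding tail estimate gives a factor of at most $Ke^{O(\sqrt q)}$. We know of no better upper bound, and of no earlier lower bound showing exponential amplification.

In this paper, we prove that the true factor is $Ke^{(1+o(1))\lambda}$, where
$$\lambda=\sqrt{6/5}\,(24\pi/5)^{1/3}\,q^{5/6}\approx 2.71\,q^{5/6}. \tag{1}$$

The exponent has the following heuristic explanation. In each layer, crashes add about $q$ to the squared distance $\theta^2$ between the directions of two signals, and the ReLU removes about $\theta^3$. The directions therefore stay at distance $\theta\approx q^{1/3}$. Over $L$ layers their logarithmic gains differ by about $\theta\sqrt{L/N}$. The best of $e^{qNL}$ crash sets should then gain $\theta\sqrt{L/N}\sqrt{qNL}=q^{5/6}L$.

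Two difficulties stand between this picture and a proof. First, the same weights determine both the directions and the gains. We separate these roles by resampling a rank-one part of each layer. Second, very active neurons separate the directions faster, but there are fewer of them to choose from. The best compromise is to choose among the most active $p^{2/5}$ fraction, and this fixes the constant in (1).

Section II gives the model. Section III proves the upper bound, starting from a single layer. Section IV constructs the matching crash set. Section V draws the consequences for the output error and for testing. Section VI concludes and discusses related work.

## II. MODEL OF COMPUTATION

### A. Main Components

**Network:** There are $L$ layers of $N$ neurons, with no biases. The activation is $K\sigma$, where $K>0$ and $\sigma(t)=\max(t,0)$. The matrices $W_1\in\mathbb R^{N\times d}$ and $W_2,\dots,W_L\in\mathbb R^{N\times N}$ and the output vector $w\in\mathbb R^N$ have independent $\mathcal N(0,2/N)$ entries. Inputs are unit vectors, and $d$ is arbitrary.

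**Crashes:** As in [1], a crashed neuron outputs $0$. A *crash set* is a sequence $S=(S_1,\dots,S_L)$ of subsets of $\{1,\dots,N\}$. Its size is $|S|=\sum_l|S_l|$. We fix an integer $f\ge1$ and put
$$p=f/N,\qquad q=p\log(1/p),\qquad \mathcal S=\{S:|S|\le fL\}.$$
Thus $\log|\mathcal S|\le fL\log(e/p)=(1+o(1))qNL$ as $p\to0$.

**Computation:** Let $v_I$ be the restriction of a vector $v$ to the coordinates in $I$, and let $D_I$ set those coordinates to zero. On input $x$,
$$y_0(S)=x,\qquad y_l(S)=D_{S_l}\sigma(W_ly_{l-1}(S)),\qquad F_S(x)=K^L\langle w,y_L(S)\rangle .$$
Write $n(z)=z/\|z\|$, with $n(0)=e_1$. Starting from $x_0(S)=x$, define the *directions* and the *layer gains* by
$$x_l(S)=n\big(D_{S_l}\sigma(W_lx_{l-1}(S))\big),\qquad t_l(S)=\|D_{S_l}\sigma(W_lx_{l-1}(S))\|.$$
By homogeneity, $\|y_L(S)\|=\prod_l t_l(S)$.

### B. Evaluating Robustness

**Definition 1.** *(Gain and errors) For $\mathcal T\subseteq\mathcal S$ and a given input, let $G(\mathcal T)=\max_{S\in\mathcal T}\|y_L(S)\|$. For a fixed probability distribution $\nu$ on inputs, let*
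$$\Omega(\mathcal T)=\int\max_{S\in\mathcal T}|F_S(x)-F_\emptyset(x)|\,d\nu(x).$$
*Following [1], we write $\Omega_{mav}=\Omega(\mathcal S)$, and $\Omega_{av}$ for the average of $\Omega(\{S\})$ over all $S$ of size $fL$.*

All asymptotics are for $p\to0$. They are uniform in $N,f,L,d,K$ and the input, within the stated ranges. Note that $qN\to\infty$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### C. Probabilistic Tools

We use the following standard facts [7], [8].

- *Bernstein's inequality.* Let $U$ be the mean of $N$ independent copies of a centered variable bounded in absolute value by $Ca(1+Z^2+Z'^2)$, where $Z,Z'$ are standard normal. Then $\mathbb P(|U|>a(t+t^2))\le2e^{-cNt^2}$.
- *Sudakov–Fernique.* If two finite centered Gaussian families satisfy $\mathbb E(X_i-X_j)^2\le\mathbb E(Y_i-Y_j)^2$ for all $i,j$, then $\mathbb E\max X_i\le\mathbb E\max Y_i$.
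- *Gaussian concentration.* For such a family, $\mathbb P(|\max X_i-\mathbb E\max X_i|>t)\le2\exp(-t^2/(2\max\mathrm{Var}X_i))$.
- The expected maximum of $m$ independent standard normals is at most $\sqrt{2\log m}$, and is asymptotic to it.
- The operator norms satisfy $\mathbb E\|W_l\|^2\le C$ for $l\ge2$.

**Definition 2.** *(Fluctuation) A random variable $\xi\ge0$ is a fluctuation of order $s$ if $\mathbb Ee^{cN\xi^2}\le e^{1+s}$.*

Constant multiples and sums of boundedly many fluctuations of order $s$ are again such fluctuations, with a smaller $c$. No independence is needed for this. The norm of $s$ independent $\mathcal N(0,2/N)$ variables is a fluctuation of order $s$. Bernstein's inequality says that $|U|\le a(\xi+\xi^2)$ for a fluctuation $\xi$ of order $0$.

**Lemma 1.** *For each $S,S'\in\mathcal S$, let $(\xi_l(S,S'))_{l\le L}$ be an adapted sequence whose $l$-th term, given the past, is a fluctuation of order $|S_l|+|S_l'|$. With probability at least $1-e^{-qNL}$, all pairs satisfy $\sum_l\xi_l(S,S')^2\le CqL$.*

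*Proof:* For each pair, $\mathbb E\exp(cN\sum_l\xi_l^2)\le e^{3fL}\le e^{qNL}$. Apply Markov's inequality and a union bound over the at most $e^{3qNL}$ pairs. ∎

## III. A SHARP ESTIMATOR

### A. A Single Layer

Let $W$ be one layer, and let $x,x'$ be unit vectors at angle $\omega$ and distance $\theta=2\sin(\omega/2)$. The formula of Cho and Saul [9] gives
$$\psi(\theta)^2:=\mathbb E\|\sigma(Wx)-\sigma(Wx')\|^2=\theta^2-\tfrac2\pi(\sin\omega-\omega\cos\omega).$$
As a function of $\theta^2$, the quantity $\psi^2$ has derivative $1-\omega/\pi$, so it is concave. It follows that $\psi$ is increasing and $1$-Lipschitz, with $\theta/\sqrt2\le\psi(\theta)\le\theta$. On $[0,2]$ the formula also gives
$$\theta^2-\psi(\theta)^2=\tfrac{2}{3\pi}\theta^3(1+O(\theta^2)),\qquad \theta-\psi(\theta)\ge c\theta^2. \tag{2}$$

**Lemma 2.** *Fix sets $I,I'$ of neurons and let $J=I\cup I'$. Put*
$$v=\sigma(Wx),\quad v'=\sigma(Wx'),\quad z=D_Iv,\quad z'=D_{I'}v',\quad k=\|v_{I\setminus I'}\|^2+\|v'_{I'\setminus I}\|^2 .$$
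*There is a fluctuation $\xi$ of order $|I|+|I'|$ such that*
$$\|v_J\|\le\xi,\quad \|(v-v')_J\|\le\theta\xi,\quad \big|\|z\|-1\big|\le\xi,\quad \big|\|z\|-\|z'\|\big|\le\theta\xi+\xi^2, \tag{3}$$
$$\Big|\,\|n(z)-n(z')\|-\sqrt{\psi(\theta)^2+k}\,\Big|\le\theta\xi+\xi^2. \tag{4}$$

*Proof:* Since $\sigma$ is $1$-Lipschitz, some fluctuation $\zeta$ of the stated order satisfies $\|v_J\|,\|v'_J\|\le\zeta$ and $\|(v-v')_J\|\le\theta\zeta$. By Bernstein's inequality we may enlarge $\zeta$ so that the centered quantities
$$\|v\|^2-1,\qquad \|v'\|^2-1,\qquad \|v\|^2-\|v'\|^2,\qquad \|v-v'\|^2-\psi(\theta)^2$$
are bounded in absolute value by $\zeta+\zeta^2$ times $1,\,1,\,\theta,\,\theta^2$ respectively. We take $\xi=C\zeta$. If $\zeta>1/10$, the remaining claims are immediate for large $C$. Assume therefore that $\zeta\le1/10$.

The number $\|z-z'\|$ is the Euclidean norm of the triple
$$\big(\|(v-v')_{J^c}\|,\ \|v'_{I\setminus I'}\|,\ \|v_{I'\setminus I}\|\big).$$
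Entry by entry, this triple is within $C\theta\zeta$ of $(\psi(\theta),\|v_{I\setminus I'}\|,\|v'_{I'\setminus I}\|)$. Hence
$$\|z-z'\|=\sqrt{\psi(\theta)^2+k}+O(\theta\zeta)=O(\theta+\zeta).$$
The norms $\|z\|$ and $\|z'\|$ are at least $1/2$, equal $1+O(\zeta)$, and differ by $O(\theta\zeta+\zeta^2)$. This proves (3). Inequality (4) follows from the identity
$$n(z)-n(z')=\frac{z-z'}{\|z\|}+\frac{\|z'\|-\|z\|}{\|z\|}\,n(z').\qquad∎$$

### B. Many Layers

The next lemma is deterministic. It shows that an adversary gains nothing by concentrating its effort in a few layers.

**Lemma 3.** *Fix $\kappa>0$ and let $\theta_*=(3\pi\kappa q/2)^{1/3}$. Suppose that $\theta_0=0$, $\theta_l\in[0,2]$, $k_l,\xi_l\ge0$, and*
$$\theta_l\le\sqrt{\psi(\theta_{l-1})^2+k_l}+\theta_{l-1}\xi_l+\xi_l^2,\qquad \sum_l k_l\le\kappa qL,\qquad \sum_l\xi_l^2\le CqL .$$
*Then $\sum_{l<L}\theta_l^2\le(1+o(1))\theta_*^2L$ and $\sum_{l<L}\theta_l^3=O(q^{3/4}L)$.*

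*Proof:* Put $b=q^{1/4}$. Let $V(t)=t^2$ for $t\le b$, and $V(t)=2bt-b^2$ for $t>b$. The function $V$ is increasing and $2b$-Lipschitz, and $V(\sqrt{t^2+k})\le V(t)+k$. With $\Delta(\theta)=V(\theta)-V(\psi(\theta))$, we obtain
$$V(\theta_l)\le V(\theta_{l-1})-\Delta(\theta_{l-1})+k_l+2b(\theta_{l-1}\xi_l+\xi_l^2).$$
Define $M$ by $\sum_{l<L}\theta_l^2=M\theta_*^2L$. Sum over $l$, apply Cauchy–Schwarz, and use $bq^{5/6}=o(q)$. This gives
$$\sum_{l<L}\Delta(\theta_l)\le\big(1+o(1)(1+M)\big)\kappa qL. \tag{5}$$

By (2), $\Delta(\theta)=(1+o(1))\frac2{3\pi}\theta^3$ for $\theta\le b$, and $\Delta(\theta)\ge cb\theta^2$ for $\theta>b$. Since $2\theta^3+\theta_*^3\ge3\theta_*\theta^2$ and $\theta_*=o(b)$, in both ranges
$$(1+o(1))\Delta(\theta)\ge\frac{\theta_*\theta^2}{\pi}-\frac{\theta_*^3}{3\pi}.$$
Substitute this into (5) and use $\kappa q=2\theta_*^3/(3\pi)$. We get $M-\frac13\le\frac23+o(1)(1+M)$, so $M\le1+o(1)$. Finally, $\Delta(\theta)\ge cb\theta^3$ on $[0,2]$, so (5) also gives the second claim. ∎

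For two crash sets, let $\theta_l(S,S')=\|x_l(S)-x_l(S')\|$. Let $k_l(S,S')$ and $\xi_l(S,S')$ be the quantities that Lemma 2 provides at layer $l$. Define the *energy* of $S$ by
$$A(S)=\sum_l\|(W_lx_{l-1}(S))_{S_l}\|^2 .$$
Then $\sum_lk_l(S,S')\le A(S)+A(S')$.

Each $W_l$ is independent of $x_{l-1}(S)$, so $NA(S)/2$ is chi-squared with $|S|$ degrees of freedom. Markov's inequality, applied to $\mathbb Ee^{(1-\delta)\chi_s^2/2}=\delta^{-s/2}$ with $\delta=1/\log(1/p)$, gives for every fixed $\alpha\ge0$
$$\mathbb P\big(A(S)\ge4\alpha qL\big)\le e^{-(\alpha-o(1))qNL}. \tag{6}$$

Call the network *regular* if $A(S)\le12qL$ and $\sum_l\xi_l(S,S')^2\le CqL$ for all $S,S'\in\mathcal S$. By (6) and Lemma 1, this has probability at least $1-2e^{-qNL}$. By Lemma 3, all pairs in a regular network satisfy
$$\sum_{l<L}\theta_l(S,S')^2\le Cq^{2/3}L,\qquad \sum_{l<L}\theta_l(S,S')^3\le Cq^{3/4}L. \tag{7}$$

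### C. Separating Gains from Directions

We now generate the network from a *twin* $(\tilde W_l)$ with the same distribution. A tilde marks quantities of the twin. Let $u_l=\tilde x_l(\emptyset)$, and let $P_l$ be the orthogonal projection onto $u_{l-1}^\perp$. Take vectors $g_l$ with independent $\mathcal N(0,2/N)$ entries, independent of the twin, and set
$$W_l=\tilde W_l+u_l\,(g_l-\tilde W_l^\top u_l)^\top P_l .$$

To see that this is a valid construction, condition on the earlier layers and on $\tilde W_lu_{l-1}$, which determines $u_l$. The matrix $\tilde W_lP_l$ is still Gaussian, and its component $u_lu_l^\top\tilde W_lP_l$ is independent of the rest of it. We have replaced that component by the independent copy $u_lg_l^\top P_l$. Hence $W_l$ has the correct law and is independent of the earlier layers. Moreover
$$W_lu_{l-1}=\tilde W_lu_{l-1},\qquad u_l^\top W_lP_l=g_l^\top P_l ,$$
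so the two networks have the same crash-free directions. Define
$$r_l=\|\sigma(W_lu_{l-1})\|,\qquad H=\sum_l\frac{r_l^2-1}2,\qquad X(S)=\sum_l\langle g_l,\tilde x_{l-1}(S)-u_{l-1}\rangle .$$
Given the twin, $X$ is a centered Gaussian process with $X(\emptyset)=0$ and
$$\mathbb E_g\big(X(S)-X(S')\big)^2=\frac2N\sum_{l<L}\tilde\theta_l(S,S')^2. \tag{8}$$

**Lemma 4.** *With probability at least $1-Ce^{-qNL}$, every $S\in\mathcal S$ satisfies*
$$\log\|y_L(S)\|\le H+X(S)+Cq^{7/8}L .$$
*If $qL\to0$, then on the same event $\log\|y_L(S)\|\ge H+X(S)-Cq^{7/8}L$.*

*Proof:* For a given $S$, write $\theta_l=\theta_l(S,\emptyset)$, $\tilde\theta_l=\tilde\theta_l(S,\emptyset)$ and $\rho_l=\|x_l(S)-\tilde x_l(S)\|$. Let $\xi_l$ be a fluctuation of order $2|S_l|$, given the earlier layers of both networks, that is large enough for the boundedly many estimates below. We work on the event that both networks are regular and that Lemma 1 holds for these fluctuations.

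**The two networks have nearly the same directions.** We compare both $x_l(S)$ and $\tilde x_l(S)$ with the hybrid $n(D_{S_l}\sigma(W_l\tilde x_{l-1}(S)))$. By (4) with $k=0$, the first distance is at most $\psi(\rho_{l-1})+\rho_{l-1}\xi_l+\xi_l^2$.

For the second, $(W_l-\tilde W_l)\tilde x_{l-1}(S)$ is $u_l$ times a centered Gaussian of variance at most $4\tilde\theta_{l-1}^2/N$. Its norm is therefore at most $\tilde\theta_{l-1}\xi_l$. If $\tilde t_l(S)\ge1/2$, the inequality $\|n(z)-n(z')\|\le2\|z-z'\|/\|z\|$ bounds the second distance by $4\tilde\theta_{l-1}\xi_l$. Otherwise $\xi_l\ge1/2$ by (3), and the distance is at most $2\le8\xi_l^2$. With (2), we conclude that
$$\rho_l\le\rho_{l-1}-c\rho_{l-1}^2+C\big(\rho_{l-1}\xi_l+\tilde\theta_{l-1}\xi_l+\xi_l^2\big).$$
Summing over $l$ and using (7) and Cauchy–Schwarz gives
$$\sum_{l<L}\rho_l^2\le Cq^{5/6}L. \tag{9}$$

**Each gain is nearly linear in the direction.** Write $a=x_{l-1}(S)$, $u=u_{l-1}$ and $\theta=\theta_{l-1}=2\sin(\omega/2)$. Consider
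$$R=\|\sigma(W_la)\|^2-r_l^2-2\langle\sigma(W_lu),W_lP_la\rangle .$$
Given the past, $R$ is the mean of $N$ independent copies of
$$2\big[\sigma(Z\cos\omega+Z'\sin\omega)^2-\sigma(Z)^2-2\sigma(Z)Z'\sin\omega\big],$$
where $Z,Z'$ are independent standard normals. This variable is centered. It is bounded by $C\theta^2(Z^2+Z'^2)$, because $\sigma^2$ has a $2$-Lipschitz derivative and $1-\cos\omega=\theta^2/2$. Hence $|R|\le\theta^2(\xi_l+\xi_l^2)$.

The inner product in $R$ equals $r_l\langle g_l,P_la\rangle=\langle g_l,P_la\rangle+O(\xi_l^2)$. Also $P_la=a-u+\frac{\theta^2}2u$. Replacing $a$ by $\tilde x_{l-1}(S)$ changes $\langle g_l,a\rangle$ by at most $\rho_{l-1}\xi_l$. By (3), the crash removes at most $\xi_l^2$ from the squared norm. Altogether,
$$\frac{t_l(S)^2-1}2=\frac{r_l^2-1}2+\langle g_l,\tilde x_{l-1}(S)-u_{l-1}\rangle+O\big(\theta_{l-1}^2\xi_l+\rho_{l-1}\xi_l+\xi_l^2\big).$$
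By (7), (9) and Cauchy–Schwarz, the three error terms sum to $O(q^{7/8}L)$, $O(q^{11/12}L)$ and $O(qL)$ respectively.

The upper bound now follows from $\log t\le(t^2-1)/2$. If $qL\to0$, then $|t_l(S)-1|\le\xi_l=o(1)$ for all $l$, and this last inequality loses only $O(\xi_l^2)$ per layer. ∎

### D. The Upper Bound

**Theorem 1.** *Fix $\beta\in(0,1]$. For every depth $L$, every input, and every fixed nonempty family $\mathcal T\subseteq\mathcal S$ with $|\mathcal T|\le|\mathcal S|^\beta$,*
$$\mathbb E\,G(\mathcal T)\le\exp\big((\beta^{5/6}+o(1))\lambda L\big)+o(1).$$

*Proof:* Fix $\eta\in(0,1/4)$ and put $\beta'=\beta+2\eta$. For $\alpha\in\{\eta,2\eta,\dots\}$, let
$$\mathcal T_\alpha=\{S\in\mathcal T:\ \alpha-\eta\le\tilde A(S)/(4qL)<\alpha\}.$$
By (6) and Markov's inequality, the following holds except with probability $e^{-\eta qNL/2}$. For every such $\alpha\le2$, at most $e^{(\beta'-\alpha)qNL}$ members of $\mathcal T$ have energy at least $4(\alpha-\eta)qL$. In particular, all classes with $\alpha>\beta'$ are empty. We condition on a regular twin with this property.

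For $S,S'\in\mathcal T_\alpha$, Lemma 3 applies with $\kappa=8\alpha$. The squared distance (8) is therefore at most
$$\delta_\alpha^2=(1+o(1))\,\frac{2L}N\,(12\pi\alpha q)^{2/3}.$$
Comparing with independent $\mathcal N(0,\delta_\alpha^2/2)$ variables, Sudakov–Fernique gives for every nonempty class
$$\mathbb E_g\max_{\mathcal T_\alpha}X\le\delta_\alpha\sqrt{\log|\mathcal T_\alpha|}\le(1+o(1))\sqrt{2(\beta'-\alpha)}\,(12\pi\alpha)^{1/3}q^{5/6}L .$$
Over real $\alpha$, the right side is largest at $\alpha=2\beta'/5$, where it equals $(1+o(1))\beta'^{5/6}\lambda L$.

By (7) and (8), each $X(S)$ has variance at most $Cq^{2/3}L/N$. Each class maximum thus exceeds its mean by $\eta\lambda L$ with probability at most $2e^{-c\eta^2qNL}$. Since $q^{7/8}=o(\lambda)$, Lemma 4 gives
$$G(\mathcal T)\le\exp\big(H+(\beta'^{5/6}+2\eta)\lambda L\big)$$
outside an event of probability $e^{-c_\eta qNL}$, where $c_\eta>0$.

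The $r_l^2$ are independent means of $N$ sub-exponential variables of expectation $1$. Hence $\mathbb Ee^H\le e^{CL/N}=e^{o(\lambda L)}$. On the exceptional event we use $G(\mathcal T)\le\|W_1x\|\prod_{l\ge2}\|W_l\|$, whose second moment is at most $C^L$. That event contributes at most $(C^Le^{-c_\eta qNL})^{1/2}$ to the expectation, which is $o(1)$ because $qN\to\infty$. Letting $\eta\to0$ completes the proof. ∎

## IV. A MATCHING CRASH SET

We first work in a block of $T=\lceil q^{-2/5}\rceil$ layers. This is long enough for distances to reach equilibrium, and short enough for them to follow a deterministic recursion.

### A. One Block

**Lemma 5.** *Let $L=T$ and fix an input. With probability $1-o(1)$, some $S$ with $f$ crashes in every layer satisfies $\|y_T(S)\|\ge e^{(1-o(1))\lambda T}\|y_T(\emptyset)\|$.*

*Proof:* We use the twin of Section III-C.

**Candidates.** Let $\tau=\sqrt{\frac45\log(1/p)}$. Call neuron $i$ of layer $l$ a *candidate* if
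$$\sqrt{N/2}\,(\tilde W_lu_{l-1})_i\in[\tau,\tau+1].$$
These events are independent, each of probability $p_0=p^{2/5+o(1)}$. Put $m=\lfloor p_0/(2p)\rfloor=p^{-3/5+o(1)}$. By Chernoff's bound, every layer has at least $mf$ candidates, except with probability $Te^{-p_0N/8}=o(1)$. We condition on a regular twin with this property.

In each layer, form $f$ disjoint groups of $m$ candidates. Let $\mathcal U$ consist of the $m^{fT}$ crash sets that take one neuron from each group. This family depends on the twin, but that is harmless, because regularity covers all of $\mathcal S$.

**Distances.** Let $S,S'\in\mathcal U$ differ in $h_l$ groups of layer $l$, and put $h=\sum_lh_l$. Let $k_l^\circ$ be the squared norm of $\sigma(\tilde W_lu_{l-1})$ on the symmetric difference of $S_l$ and $S'_l$. Each candidate contributes $(\frac85+o(1))q/f$, so
$$k_l^\circ=\big(\tfrac{16}5+o(1)\big)\,q\,h_l/f .$$
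By the second inequality in (3),
$$\Big|\sqrt{\tilde k_l(S,S')}-\sqrt{k_l^\circ}\Big|\le\tilde\theta_{l-1}(S,\emptyset)\tilde\xi_l(S,\emptyset)+\tilde\theta_{l-1}(S',\emptyset)\tilde\xi_l(S',\emptyset).$$
Together with (4), (7) and Cauchy–Schwarz, this shows that $\tilde\theta_l(S,S')$ obeys the recursion
$$\vartheta_0=0,\qquad \vartheta_l=\sqrt{\psi(\vartheta_{l-1})^2+k_l^\circ}$$
up to errors whose absolute values sum to $O(q^{5/6}T)=o(q^{1/3})$. Each step of the recursion is $1$-Lipschitz. Hence $|\tilde\theta_l(S,S')-\vartheta_l|=o(q^{1/3})$ for all $l\le T$.

Put $\vartheta_*=(24\pi q/5)^{1/3}$, so that $\frac2{3\pi}\vartheta_*^3=\frac{16}5q$. By (2) and the monotonicity of $\psi$, induction gives $\vartheta_l\le(1+o(1))\vartheta_*$. Telescoping then yields
$$\sum_lk_l^\circ=\vartheta_T^2+\sum_{l<T}\big(\vartheta_l^2-\psi(\vartheta_l)^2\big)\le(1+o(1))\Big(\vartheta_*^2+\frac{2\vartheta_*}{3\pi}\sum_{l<T}\vartheta_l^2\Big).$$
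Since $\vartheta_*^2=o(qT)$ and $h\le fT$, we obtain $\sum_{l<T}\tilde\theta_l(S,S')^2\ge\vartheta_*^2(h/f-\varepsilon T)$. Here $\varepsilon=o(1)$ is the same for all pairs. By (8),
$$\mathbb E_g\big(X(S)-X(S')\big)^2\ge2s^2(h-\varepsilon fT),\qquad s^2=\frac{\vartheta_*^2}{Nf}. \tag{10}$$

**Comparison with an additive process.** Attach independent standard normals $Z_{l,i}$ to the candidates and $Z_S$ to the members of $\mathcal U$. Set
$$Y(S)=s\sum_l\sum_{i\in S_l}Z_{l,i},\qquad X'(S)=X(S)+s\sqrt{\varepsilon fT}\,Z_S .$$
The increments of $Y$ have variance $2s^2h$. By (10), those of $X'$ have at least that variance. Since $Y$ is maximized group by group, Sudakov–Fernique gives
$$\mathbb E\max_{\mathcal U}X'\ge\mathbb E\max_{\mathcal U}Y=(1-o(1))\,sfT\sqrt{2\log m}.$$
The added noise contributes at most $\sqrt\varepsilon\,sfT\sqrt{2\log m}$ to the left side. Therefore
$$\mathbb E_g\max_{\mathcal U}X\ge(1-o(1))\,\vartheta_*\sqrt p\,\sqrt{\tfrac65\log(1/p)}\;T=(1-o(1))\lambda T .$$

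Each $X(S)$ has variance at most $Cq^{2/3}T/N=o(\lambda^2T^2)$. By Gaussian concentration, the maximum itself is at least $(1-o(1))\lambda T$ with probability $1-o(1)$. Since $qT\to0$, both inequalities of Lemma 4 hold. We apply the lower one to the maximizer and the upper one to $\emptyset$, and $H$ cancels. ∎

### B. All Layers and All Inputs

**Theorem 2.** *There is an absolute constant $c_0>0$ such that the following holds for $q^{-3/4}\le L\le e^{c_0N}$. Some crash set $S^*$, which depends only on $W_1,\dots,W_L$ and has at most $f$ neurons in each layer, satisfies for every fixed input*
$$\|y_L(S^*)\|\ge e^{(1-o(1))\lambda L}\qquad\text{with probability }1-o(1).$$

*Proof:* **Construction.** Feed the network the input $e_1$. Cut the layers into blocks of length $T$, with a shorter final block that receives no crashes. Treat the full blocks in order. In each, crash at most $f$ neurons per layer so as to maximize the gain of that block, given the direction that enters it. This defines $S^*$.

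**No layer is nearly silent.** Consider the input $e_1$ and one other fixed input $x$. For either input, the direction entering a block is determined by the earlier blocks. A block has at most $e^{2qNT}=e^{o(N)}$ admissible crash sets, including the empty one. For each of these and each layer, (3) shows that the layer gain is below $1/2$ with probability at most $e^{-cN}$. If $c_0$ is small, then with probability $1-o(1)$ all these gains are at least $1/2$. We work on this event.

**The input $e_1$.** Each block gains at least as much as it would without crashes from the same entering direction. By Lemma 5, each full block gains an extra factor $e^{(1-o(1))\lambda T}$ with probability $1-o(1)$. Since $L/T\to\infty$, Markov's inequality gives, with probability $1-o(1)$,
$$\|y_L(S^*)\|\ge e^{(1-o(1))\lambda L}\prod_l\bar r_l .$$
Here $\bar r_l$ is the gain of layer $l$ in the crash-free run of its block. These gains are independent and distributed as $\|\sigma(W_1e_1)\|$, because each layer acts on a unit vector determined by earlier layers. As $\bar r_l\ge1/2$,
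$$\Big|\sum_l\log\bar r_l\Big|\le\frac12\Big|\sum_l(\bar r_l^2-1)\Big|+C\sum_l(\bar r_l-1)^2 .$$
The right side has expectation $O(\sqrt{L/N}+L/N)=o(\lambda L)$. This proves the claim for $e_1$.

**The input $x$.** For $S\in\mathcal S$, let $\rho_l$ now denote the distance between the directions that $x$ and $e_1$ produce under the same crash set $S$. Lemma 2 with $k=0$ gives
$$\rho_l\le\rho_{l-1}-c\rho_{l-1}^2+\rho_{l-1}\xi_l+\xi_l^2 .$$
By Lemma 1, with probability $1-o(1)$ we have $\sum_l\xi_l^2\le CqL$ for all $S$, and in particular for $S^*$. Summing from $\rho_0\le2$ gives $\sum_{l<L}\rho_l^2\le C(1+qL)$. All layer gains under $S^*$ are at least $1/2$. By the last inequality in (3), the logarithmic gains of the two inputs therefore differ by at most
$$2\sum_l(\rho_{l-1}\xi_l+\xi_l^2)=O(\sqrt{qL}+qL)=o(\lambda L).\qquad∎$$

## V. ANALYSIS

### A. The Output Error

**Theorem 3.** *Suppose that $\lambda L/\log N\to\infty$ and $L\le e^{c_0N}$. Fix an input distribution $\nu$, and a family $\mathcal T$ as in Theorem 1. With probability $1-o(1)$:*

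1) *both $\Omega_{mav}$ and $\Omega(\{S^*\})$ equal $K^Le^{(1+o(1))\lambda L}$;*
2) *both $\Omega_{av}$ and the nominal output size $\int|F_\emptyset|\,d\nu$ are at most $K^L$;*
3) *$\Omega(\mathcal T)\le K^Le^{(\beta^{5/6}+o(1))\lambda L}$.*

*Proof:* On each input, the largest error over $\mathcal T$ is at most $K^L\|w\|(G(\mathcal T)+\|y_L(\emptyset)\|)$. Since $w$ is independent of the hidden weights, Theorem 1, Fubini's theorem and Markov's inequality give item 3. Taking $\mathcal T=\mathcal S$ gives the upper bounds in item 1.

For a fixed $S$, we have $\mathbb E\|y_L(S)\|^2\le1$, so $\mathbb EF_S(x)^2\le2K^{2L}/N$. Markov's inequality gives item 2.

For each input, Theorem 2 and the bound $\mathbb E\|y_L(\emptyset)\|^2\le1$ show that $\|y_L(S^*)-y_L(\emptyset)\|\ge e^{(1-o(1))\lambda L}$ with probability $1-o(1)$. The component of $w$ along this difference has absolute value at least $1/N=e^{-o(\lambda L)}$, again with probability $1-o(1)$. By Fubini and Markov, with probability $1-o(1)$ both statements hold on a set of inputs of measure $1-o(1)$. This gives the lower bounds in item 1. ∎

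### B. Slope and Depth

Theorem 3 locates the reversal of the depth effect for worst-case crashes at $K=1-(1+o(1))\lambda$. Take $K=e^{-a\lambda}$ with $a$ fixed. If $a>1$, even the worst error decays exponentially with the depth. If $0<a<1$, the average error decays exponentially while the worst error grows exponentially. The average and the worst case can thus depend on the depth in opposite ways. By comparison, the per-layer factor of $Erf$ exceeds $1$ already at $K\approx\sqrt{\pi/(4N)}$.

Lowering $K$ does not improve relative accuracy in these networks. At every slope, the worst error exceeds the nominal output size by a factor of at least $e^{(1-o(1))\lambda L}$.

The critical depth is $1/\lambda$. If $\lambda L\to0$, then $\|y_L(\emptyset)\|\to1$ in probability and $\mathbb EG(\mathcal S)\le1+o(1)$, so $G(\mathcal S)\to1$ in probability. If $\lambda L\to\infty$ and $L\le e^{c_0N}$, then $G(\mathcal S)\to\infty$ in probability. With one crash per layer, the transition occurs at a depth of order $(N/\log N)^{5/6}$. This is well before the depth of order $N$ at which the crash-free gain begins to fluctuate [6].

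### C. Testing versus Safety

Item 3 of Theorem 3 quantifies the combinatorial explosion that motivated [1]. Suppose that a test plan is chosen independently of the weights and covers as many as $\sqrt{|\mathcal S|}$ crash sets. It still observes at most a fraction $2^{-5/6}+o(1)\approx0.56$ of the true exponent. To observe the whole exponent, it needs $|\mathcal S|^{1-o(1)}$ tests.

The inputs cause no such difficulty. The set $S^*$ is computed from one arbitrary input, and it damages almost all inputs under any fixed distribution.

## VI. CONCLUSION

On wide Gaussian ReLU networks, the per-layer factor in the bound of [1] can be lowered from order $K\sqrt N$ to $Ke^{(1+o(1))\lambda}$. No valid worst-case estimator can do better, even if it reads the weights and the data.

Several ingredients come from earlier work. The slow contraction (2) follows from the kernel of [9] and was analyzed by Hayou, Doucet and Rousseau [10]. Its balance against *random* dropout, which produces the distance scale $p^{1/3}$, appears in the mean-field study of Fernandez Sarmiento [11]. Li and Saad [12] studied large deviations under random weight perturbations. Kogler, Schwarz and Kittle [13] computed crash-free Lyapunov exponents for leaky ReLU networks. Conditioning a Gaussian matrix on its action along a known trajectory is a standard device [14], and trading energy against entropy goes back to Derrida's random energy model [15]. What is new here is the optimization over all crash sets, with its exponent and its constant.

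The results have limits. They concern centered weights and no biases, whereas the random networks tested in [1] are narrow and have non-centered weights. We have not estimated how small $p$ must be for the constant in (1) to be accurate, and we make no claim about trained networks. Finally, $S^*$ is found by exhaustive search inside each block. Whether the rate $\lambda$ can be reached in polynomial time remains open.

## REFERENCES

[1] E. M. El Mhamdi, R. Guerraoui, and S. Rouault, "On the robustness of a neural network," arXiv:1707.08167, 2017.

[2] E. M. El Mhamdi and R. Guerraoui, "When neurons fail," arXiv:1706.08884, 2017.

[3] K. He, X. Zhang, S. Ren, and J. Sun, "Delving deep into rectifiers," in *ICCV*, 2015.

[4] E. M. El Mhamdi, R. Guerraoui, A. Kucharavy, and S. Volodin, "The probabilistic fault tolerance of neural networks in the continuous limit," arXiv:1902.01686, 2019.

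[5] Z. Allen-Zhu, Y. Li, and Z. Song, "A convergence theory for deep learning via over-parameterization," in *ICML*, 2019.

[6] B. Hanin and M. Nica, "Products of many large random matrices and gradients in deep neural networks," arXiv:1812.05994, 2018.

[7] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[8] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[9] Y. Cho and L. K. Saul, "Kernel methods for deep learning," in *NIPS*, 2009.

[10] S. Hayou, A. Doucet, and J. Rousseau, "On the impact of the activation function on deep neural networks training," in *ICML*, 2019.

[11] L. Fernandez Sarmiento, "Dropout universality: Scaling laws and optimal scheduling at the edge-of-chaos," arXiv:2605.21648, 2026.

[12] B. Li and D. Saad, "Large deviation analysis of function sensitivity in random deep neural networks," arXiv:1910.05769, 2019.

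[13] C. Kogler, T. Schwarz, and S. Kittle, "Optimal initialization in depth: Lyapunov initialization and limit theorems for deep leaky ReLU networks," arXiv:2602.10949, 2026.

[14] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Transactions on Information Theory*, vol. 57, 2011.

[15] B. Derrida, "Random-energy model: An exactly solvable model of disordered systems," *Physical Review B*, vol. 24, 1981.
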